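# Time-Blind Flexible Length Masked Diffusion and the Price of Any-Order Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models need no time input. Their flexible-length extension, FlexMDM (Kim et al., 2025), has one, and its authors regard time as essential for modeling length. We study how much of this input can be removed, assuming exact optimization and exact simulation.

First we delete it, keeping the loss and the vanilla sampler. If the insertion and unmasking schedules satisfy $1-\beta_t=(1-\alpha_t)^c$, the model remains exact precisely when no string in the support is a proper subsequence of another. On arbitrary data with lengths at least $n$, the worst-case total variation error is polynomially small for $c<1$ and does not vanish for $c>1$. At the standard choice $c=1$ it is $(1+o(1))/\ln n$. For every other pair of analytic schedules with positive derivatives on $[0,1)$, it is $1$.

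Any-order inference, in which the sampler chooses both where and when to unmask, needs time however the model is trained. If the network is piecewise constant in time, error $1/20$ under all such samplers requires $\Omega(\log n)$ pieces, for an explicit distribution with $n$ letters and lengths at most $n$. For every distribution with lengths at most $n$, $O(\log^{3/2}n\,\log\log n)$ pieces suffice. The worst-case cost is therefore $\Theta(\log\log n)$ bits of time information.

## 1 Introduction

The optimal denoiser of a masked diffusion model (MDM) does not depend on time (Ou et al., 2024; Zheng et al., 2024). FlexMDM (Kim et al., 2025) extends MDMs to variable length by inserting masks as well as filling them. It stays exact under any order of unmasking, but its optimal network depends on time. Kim et al. call continuous time "absolutely essential" for the length distribution, and they add time embeddings when converting a pretrained MDM.

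However, Maram et al. (2026) report that a FlexMDM trained without time does nearly as well on GSM8K. Existing theory for insertion diffusion gives time independence when all strings have the same length (Kim et al., 2025; Ding et al., 2026). This leaves a question: *which guarantees of FlexMDM need the clock, and how much of it do they need?*

We show that the answer differs for its two guarantees.

- **Vanilla inference can be exact without a clock.** Call the schedules *proportional* if $1-\beta_t=(1-\alpha_t)^c$. For such schedules, the time-blind optimum is exact if and only if the support is an antichain under the subsequence order (Theorem 1). The length distribution can be arbitrary.
- **The standard schedule is critical.** On general data with lengths at least $n$, the worst-case error vanishes as $n\to\infty$ exactly when $c\le1$. We find its leading term in this range (Theorem 2).
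- **Other schedules can fail completely.** For non-proportional analytic schedules with $\dot\alpha_0>0$, the worst-case error is $1$, even on antichains of long strings (Theorem 3).
- **Any-order inference needs $\Theta(\log\log n)$ bits of clock.** This is the worst case over lengths at most $n$ and vocabularies of size $n$, at error $1/20$, for networks that are piecewise constant in time (Theorems 4 and 5). The lower bound makes no assumption about training.

The lower bound rests on total positivity. Masks arrive one at a time, which forces the posterior of the final length to have a single scale. A model with few time values must cross many scales while its network is frozen, and a sampler can exploit this by choosing when to unmask one token.

**Roadmap.** Section 2 recalls FlexMDM, and Section 3 computes its time-blind optimum. Sections 4 and 5 treat vanilla and any-order inference. The proofs are in Appendices C–E.

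**Closest work.** Lee Cheuk-Kit et al. (2026) show that time-independent flow matching in $\mathbb R^d$ is exact for suitable targets on lower-dimensional manifolds. Theorem 1 is a counterpart for FlexMDM, and its proof uses the flow-conservation argument of GFlowNets (Bengio et al., 2021). We know of no counterpart of Theorems 2–5. Appendix A gives further comparisons.

## 2 Preliminaries: FlexMDMs and Their Clock

Let $p$ be a finitely supported distribution on nonempty strings over a finite vocabulary. A *schedule* is a continuous increasing bijection of $[0,1]$ with continuous positive derivative on $(0,1)$. FlexMDM has an insertion schedule $\alpha$ and an unmasking schedule $\beta$. We measure time by $u=-\ln(1-\alpha_t)\in[0,\infty]$ and define the *hazard ratio*
$$c(u)=\frac{\dot\beta_t/(1-\beta_t)}{\dot\alpha_t/(1-\alpha_t)}.$$

Throughout, we assume that $c$ is continuous and bounded on $[0,\infty)$, and that $\liminf_{u\to\infty}c(u)>0$. This holds whenever $\alpha,\beta$ are analytic on $[0,1]$ and $\dot\alpha_0>0$. Proportional schedules are those with constant $c$. The choice $\alpha_t=\beta_t=t$ of Kim et al. has $c=1$.

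**The interpolant.** Draw $y\sim p$. Independently, each token of $y$ starts absent, becomes a mask $\mathbf m$ at rate $1$, and then becomes clean at rate $c(u)$. Let $x_u$ be the string of tokens present at time $u$. Let $Y_i$ be the true letter at its $i$-th position, and $\Delta_i$ the number of absent tokens in its $i$-th gap.

**Training.** A *model* consists of a distribution $f(x,u)[i,\cdot]$ on letters for each masked position, and a number $g(x,u)[i]\ge0$ for each gap. The FlexMDM loss is
$$\mathcal L=\int_0^\infty\mathbb E\Big[-c(u)\sum_{i:\,x_u^i=\mathbf m}\ln f(x_u,u)[i,Y_i]+\sum_i\big(g(x_u,u)[i]-\Delta_i\ln g(x_u,u)[i]\big)\Big]du.\tag{1}$$

**Inference.** Both kinds of sampler start from the empty string and insert a mask into gap $i$ at rate $g(x,u)[i]$. To unmask position $i$, they draw its letter from $f(x,u)[i,\cdot]$.

- The *vanilla sampler* unmasks each mask at rate $c(u)$.
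- An *adaptive sampler* has a finite grid of times. At each grid time it may unmask any number of masks, one after another, choosing them from the history and its own randomness. At $u=\infty$ it unmasks all that remain.

Kim et al. prove that the minimizer of (1) produces $p$ under the vanilla sampler (their Propositions 1 and 2) and under every adaptive sampler (their Proposition 3).

## 3 Time-Blind FlexMDMs: Training

A model is *time-blind* if $f$ and $g$ depend on $x$ alone. Its sampler still uses the schedules. We call $p$ an *antichain* if no string in its support is a proper subsequence of another.

**Challenge.** If $p$ is not an antichain, the same clean string can be a finished sample or an intermediate state. The first role forces $g=0$ and the second forces $g>0$, so every time-blind model has infinite loss. We therefore truncate the integral in (1) at $U$ and let $U\to\infty$.

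**Proposition 1 (Time-blind optimum).** *On the states that the interpolant can visit, the time-blind minimizers of the truncated loss converge to*
$$\bar f(x)[i,v]=\frac{\int_0^\infty c(u)\,\mathbb P(x_u=x,\,Y_i=v)\,du}{\int_0^\infty c(u)\,\mathbb P(x_u=x)\,du},\qquad \bar g(x)[i]=\frac{\int_0^\infty\mathbb E[\Delta_i\mathbf 1_{x_u=x}]\,du}{\int_0^\infty\mathbb P(x_u=x)\,du}.\tag{2}$$
*The last denominator is infinite exactly when $x\in\operatorname{supp}p$, and then $\bar g(x)=0$. The other integrals are finite.*

For an antichain no truncation is needed, and (2) minimizes (1) among time-blind models. We write $\bar p$ for the output law of the vanilla sampler run with $(\bar f,\bar g)$.

## 4 Time-Blind FlexMDMs: Vanilla Inference

**Proportional schedules.** Here the only source of error is stopping too early. Call a state of the interpolant *premature* if it lies in $\operatorname{supp}p$ and is shorter than the target $y$.

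**Theorem 1 (Exactness without a clock).** *For proportional schedules,*
$$\mathrm{TV}(\bar p,p)\le\mathbb E[\text{number of premature states visited by the interpolant}].$$
*Moreover, $\bar p=p$ if and only if $p$ is an antichain.*

**Remark.** Every distribution becomes an antichain if we append to each string a special token naming its length. With proportional schedules, one extra token thus replaces the time input for vanilla inference.

For unmodified data, define
$$\mathcal E_n=\sup\{\mathrm{TV}(\bar p,p):\ \text{all strings in }\operatorname{supp}p\text{ have length at least }n\},$$
where the supremum also ranges over finite vocabularies.

**Theorem 2 (Phase transition).** *Fix proportional schedules with exponent $c$. As $n\to\infty$:*

1. *If $c<1$, then $\mathcal E_n\sim\Gamma(1+1/c)\,(1-c)^{1/c}\,n^{1-1/c}$.*
2. *If $c=1$, then $\mathcal E_n\sim1/\ln n$.*
3. *If $c>1$, then $1-1/c-o(1)\le\mathcal E_n\le c-1+o(1)$.*

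*The lower bounds hold already for two strings over one letter.*

For example, replacing $\beta_t=t$ by $\beta_t=1-\sqrt{1-t}$, with $\alpha_t=t$, reduces the leading term from $1/\ln n$ to $1/(2n)$.

**Non-proportional schedules.** One might expect the fraction of masks in a long string to serve as a clock under any schedule. The next result shows that this can fail as badly as possible.

**Theorem 3 (Complete failure).** *Suppose $c$ is strictly monotone on some interval $[0,u_*]$. For every $n$ and $\epsilon\in(0,1)$, there is an antichain $p$ over $O(1/\epsilon)$ letters, with all lengths at least $n$, such that $\mathrm{TV}(\bar p,p)\ge1-\epsilon$. In particular, $\mathcal E_n=1$.*

A nonconstant analytic function is strictly monotone just to the right of $0$. For analytic schedules with $\dot\alpha_0>0$, Theorems 1 and 3 therefore give a zero–one law: the worst-case error on antichains is $0$ if the schedules are proportional, and $1$ otherwise.

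In the construction, a rare short string delays the sampler at the start. The sampler then unmasks at a slightly wrong rate. The network reads the resulting fraction of masks as overwhelming evidence for an extreme length.

## 5 FlexMDMs with a Coarse Clock: Any-Order Inference

Theorem 1 does not extend to other orders. With $c=1$ and $p$ uniform on $\{ab,acc\}$, always unmasking the leftmost mask changes the probability of $ab$ to $83/164$ (Appendix C.4). We now ask whether any model can do better, however it was obtained.

A model has *$K$ phases* if there are times $0=u_0<\dots<u_K=\infty$ such that $(f,g)$ does not depend on $u$ within each $[u_{i-1},u_i)$. The last phase includes $\infty$. Such a network reads $\log_2K$ bits of the clock.

A model is *$\epsilon$-any-order* for $p$ if every adaptive sampler has output law within total variation $\epsilon$ of $p$. A run that does not terminate counts as an output outside the support.

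Let $p_n$ be uniform on $y_1,\dots,y_n$, where $y_\ell$ consists of $\ell$ copies of the letter $\ell$.

**A first obstruction.** Suppose a one-phase model is $\epsilon$-any-order for $p_2$, with $\epsilon<1/2$. Let $\varphi$ be the probability that it fills the string $\mathbf m$ with the letter $1$. Unmasking the first mask as soon as it appears shows that $\varphi\le\frac12+\epsilon$. If instead we wait until the end, the length $L$ must satisfy
$$\mathbb P(L=1)\,\varphi\ge\tfrac12-\epsilon,\qquad\mathbb P(L=1)(1-\varphi)\le\epsilon.$$
Thus $\varphi\ge1-2\epsilon$, and so $\epsilon\ge1/6$. The next theorem shows that no fixed number of phases is enough.

**Theorem 4 (Lower bound).** *Every $K$-phase model that is $\frac1{20}$-any-order for $p_n$ has $K\ge(\log_2n-2)/1200$.*

Since $p_n$ is an antichain, one phase suffices to sample it exactly by vanilla inference with proportional schedules. The cost in Theorem 4 is therefore due to the sampler's freedom.

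**Theorem 5 (Upper bound).** *Let $p$ have lengths at most $n$, let $D=\lceil\log_2(n+1)\rceil$, and let $\epsilon\in(0,1)$. Some model with $O\big(\epsilon^{-1}D^{3/2}\ln(4D/\epsilon)\big)$ phases is $\epsilon$-any-order for $p$.*

For worst-case data and error $1/20$, the optimal number of clock bits therefore lies between $\log_2\log_2n-O(1)$ and $(\frac32+o(1))\log_2\log_2n$.

**Remark.** Theorem 4 is asymptotic, and its constant is not optimized. It uses a growing vocabulary and the freedom to choose when to unmask. It concerns the FlexMDM interface, in which the network sees only the string and the time, so it does not cover samplers with an extra stop flag. The model in Theorem 5 comes from a different interpolant, which decides the length one binary digit at a time.

## 6 Conclusion

With proportional schedules and antichain data, FlexMDM models length exactly without a time input. Its any-order guarantee does need that input, in an amount that grows doubly logarithmically with the length in the worst case.

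Our results concern exact functions and exact simulation, and do not address learning or discretization error. Two questions remain open: the optimal number of phases between $\log n$ and $\log^{3/2+o(1)}n$, and whether Theorem 4 holds for a fixed vocabulary.

## A Related Works

**Time-independent posteriors.** For MDMs, time cancels from the posterior (Ou et al., 2024; Zheng et al., 2024; Gat et al., 2024). Kim et al. (2025) and Ding et al. (2026) observe the same cancellation for insertion models on fixed-length data. In Theorem 1 the posterior can depend on time, and yet its time average produces the right output.

**Insertion without time.** Insertion models can stop through an explicit decision (Stern et al., 2019). Patel et al. (2026) relate such models to continuous-time chains. Maram et al. (2026, Appendix D.2) remove time from FlexMDM itself and evaluate the result experimentally. Section 4 analyzes the population version of this modification.

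**Autonomous generative models.** In continuous spaces, Sahraee-Ardakan et al. (2026) and Helbling et al. (2026) study why time conditioning can be omitted, and Lee Cheuk-Kit et al. (2026) prove exact transport. Antichains play the role of their lower-dimensional targets, because intermediate states avoid the support. FlexMDM also has two separately scheduled kinds of moves, which is the source of Theorems 2 and 3.

## B Notation

For a string $x$, we write $k=|x|$ for its length and $r$ for its number of clean letters. We write $x\subseteq y|_S$ if $x$ is obtained by masking some letters of the subsequence of $y$ at positions $S$.

At time $u$, a token of the interpolant is present with probability $a_u=1-e^{-u}$, masked with probability $\mu_u$, and clean with probability $\rho_u$. Thus
$$\mu_u+\rho_u=a_u,\qquad\rho_u'=c(u)\mu_u,\qquad\int_0^\infty c(u)\mu_u\,du=1.$$
The assumption on $c$ gives $\int_0^\infty\mu_u\,du<\infty$.

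Each jump increases $k+r$ by one, so no state is visited twice. For the interpolant, let $\nu(x)$ be the probability of visiting $x$, let $F(x,x')$ be the probability of making the jump $x\to x'$, and let $G(x)=\int_0^\infty\mathbb P(x_u=x)\,du$.

## C Details for Sections 3 and 4: The Optimum and Proportional Schedules

### C.1 Proof of Proposition 1

The truncated loss separates over states and positions. Each unmasking term is a cross-entropy, minimized by normalizing its coefficients. Each insertion term has the form $Ag-B\ln g$, minimized at $g=B/A$. This gives (2) with all integrals truncated at $U$.

If $x_u\ne y$, some token is absent or masked. This has probability $O(e^{-u}+\mu_u)$, which is integrable. Every integrand in (2) is bounded by a multiple of this probability, except the last denominator when $x\in\operatorname{supp}p$. In that case the integrand tends to $p(x)>0$. ∎

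### C.2 Proof of Theorem 1

Conservation of probability gives
$$\nu(x)=p(x)+\sum_{x'}F(x,x'),\qquad\nu(x)=\sum_{x'}F(x',x)\quad\text{for nonempty }x.$$
Define a Markov chain $Z$ that starts at the empty string. From $x$, it moves to $x'$ with probability $F(x,x')/\nu(x)$ and stops with probability $p(x)/\nu(x)$. By induction on $k+r$, it visits $x$ with probability $\nu(x)$. Its final state therefore has law $p$.

The numerator of $\bar g(x)[i]$ is the expected number of insertions into gap $i$ from $x$. The numerator of $\bar f(x)[i,v]$ is the expected number of unmaskings of position $i$ to $v$ from $x$. Since $c$ is constant, the denominator of $\bar f$ is $cG(x)$.

Hence, outside $\operatorname{supp}p$, the vanilla sampler has rates $F(x,x')/G(x)$ and makes the same jumps as $Z$. On $\operatorname{supp}p$ all its rates vanish. So $\bar p$ is the law of the first state of $Z$ in $\operatorname{supp}p$. This state differs from the final state only if $Z$ leaves a state of the support, which gives
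$$\mathrm{TV}(\bar p,p)\le\sum_{x\in\operatorname{supp}p}\big(\nu(x)-p(x)\big).$$
The right side is the expected number of premature states, and it vanishes for an antichain.

If $p$ is not an antichain, then $\nu(x)>p(x)$ for some $x\in\operatorname{supp}p$. With positive probability, $Z$ visits $x$ and continues to a longer string. The mean length under $\bar p$ is then strictly smaller than under $p$. ∎

### C.3 Proof of Theorem 2

For a target of length $N$ and $k<N$, the interpolant visits a mask-free state of length $k$ with probability
$$P_{N,k}=\int_0^\infty(N-k)\binom Nk\rho_u^k\,e^{-(N-k)u}\,du.$$
For a function $h$, set $I_N(h)=\int_1^\infty Ne^{-u}(1-h_u)^{N-1}du$.

**Lower bound.** Give mass $\theta$ to $0^n$ and mass $1-\theta$ to $0^{n+1}$. By C.2,
$$\bar p(0^n)=\nu(0^n)=\theta+(1-\theta)P_{n+1,n}.$$
Letting $\theta\to0$ gives $\mathcal E_n\ge P_{n+1,n}\ge I_{n+1}(1-\rho)$.

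**Upper bound.** Theorem 1 gives $\mathcal E_n\le\sup_{N>n}\sum_{k=n}^{N-1}P_{N,k}$. For $u\le1$ we have $\rho_u\le(1-e^{-c})a_u$. With $a_u$ in place of $\rho_u$, the integrand of $P_{N,k}$ is the density of the $(k+1)$-th insertion time. So the range $u\le1$ contributes at most $(1-e^{-c})^k$. On $u>1$ we sum over all $k<N$ by the binomial theorem. Thus
$$\mathcal E_n\le e^c(1-e^{-c})^n+\sup_{N>n}I_N(\mu).$$

**Asymptotics.** Put $z=e^{-u}$. Then $\mu=(z^c-z)/(1-c)$ for $c\ne1$, and $\mu=z\ln(1/z)$ for $c=1$. In both cases $1-\rho=\mu+z$.

We use Karamata's Abelian theorem (Feller, 1971, XIII.5). If $\psi\ge0$ on a bounded interval and $m(s)=\mathrm{Leb}\{\psi\le s\}$ is regularly varying at $0$ with index $\gamma$, then $\int e^{-N\psi}\sim\Gamma(1+\gamma)\,m(1/N)$.

Take $\psi=-\ln(1-h)$ on $z\in(0,1/e]$. For both choices of $h$, this function is continuous and positive, and $\psi\sim h$ as $z\to0$. We obtain:

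| Case | $h$ as $z\to0$ | $m(s)$ as $s\to0$ | $I_N(h)$ as $N\to\infty$ |
|---|---|---|---|
| $c<1$, either $h$ | $z^c/(1-c)$ | $((1-c)s)^{1/c}$ | $\Gamma(1+\frac1c)(1-c)^{1/c}N^{1-1/c}$ |
| $c=1$, either $h$ | $z\ln(1/z)$ | $s/\ln(1/s)$ | $1/\ln N$ |
| $c>1$, $h=\mu$ | $z/(c-1)$ | $(c-1)s$ | $c-1$ |
| $c>1$, $h=1-\rho$ | $cz/(c-1)$ | $(1-1/c)s$ | $1-1/c$ |

The expressions in the last column are nonincreasing in $N$, so the theorem follows. ∎

### C.4 The example in Section 5

Let $p$ be uniform on $\{ab,acc\}$, with hazard ratio $1$. When $R$ tokens are absent and $M$ are masked, each of the $R+M$ possible next events of the interpolant is equally likely. This gives
$$F(\mathbf{mm},\mathbf mb)=\tfrac18,\quad F(\mathbf{mm},a\mathbf m)=\tfrac{43}{216},\quad\nu(a\mathbf m)=\tfrac{41}{108},\quad F(a\mathbf m,ab)=\tfrac14.$$
From $a\mathbf m$, the time-blind sampler thus ends at $ab$ with probability $27/41$.

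Now keep the total unmasking rate, but always fill the leftmost mask. This affects the output only at the state $\mathbf{mm}$, where unmaskings of the right mask are redirected to the left. The probability of $ab$ becomes
$$\tfrac12-\tfrac18+\tfrac{43}{216}\cdot\tfrac{27}{41}=\tfrac{83}{164}.$$

## D Details for Section 4: Proof of Theorem 3

We prove the bound $1-5\epsilon$, which suffices after rescaling $\epsilon$.

### D.1 The construction

Let $\sigma_u=\rho_u/a_u$. Since $\mu_u\le u$,
$$a_u^2\sigma_u'=c(u)\mu_ua_u-\rho_ue^{-u}\ge c(u)\mu_ua_u-\tfrac12u^2\max_{[0,u]}c.$$
As $u\to0$ we have $\mu_ua_u\sim u^2$. Also $\max_{[0,u]}c\sim c(u)$, because near $0$ the function $c$ either increases or decreases from a positive value. So we can fix $s_1\le\frac12\min(u_*,1)$ with $\sigma'>0$ on $(0,2s_1]$.

Let $J=\lceil2/\epsilon\rceil$, and use the letters $\star,0,1,\dots,J$. We call $1,\dots,J$ *labels*. Let $1=\ell_1<\dots<\ell_J=1+\delta$ be equally spaced, with $\delta\le1$. Define $p$ as follows.

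- With probability $\theta$, output $\star^n$.
- Otherwise choose a uniform label $j$. Output a string of length $L_j=\lfloor\ell_jN\rfloor$ with the letter $j$ at $D$ uniformly random positions and $0$ elsewhere.

This is an antichain. Strings from one component have equal lengths, and each component has its own letter. We will choose $\theta$, then $D$, then $\delta$, and finally let $N\to\infty$.

### D.2 The sampler starts late

For $k\le n$, the total insertion rate at $\mathbf m^k$ is $F(\mathbf m^k,\mathbf m^{k+1})/G(\mathbf m^k)$, by (2). A long target makes this jump with probability $1-o(1)$, and spends expected time at most $1/(N-n)$ at $\mathbf m^k$.

Let $F_k\in[0,1]$ and $G_k\in(0,\infty)$ be the corresponding quantities for the target $\star^n$. As $N\to\infty$, the insertion rate converges to
$$\frac{1-\theta+\theta F_k}{\theta G_k}.$$
This limit is finite and independent of $D$ and $\delta$, and it tends to infinity as $\theta\to0$. The unmasking rate at these states is at most $n\sup c$.

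We can therefore fix $\theta$, and then $T_0>0$, with the following property. For large $N$, with probability at least $1-\epsilon$, the sampler reaches $\mathbf m^{n+1}$ at a time $T\in[T_0,u_*/2]$. From then on, $\star^n$ contributes nothing to (2).

### D.3 The sampler leaves the training curve

After time $T$, the total insertion rate is an average of the numbers $L_j-k$. So at time $T+s$ the pair $(\kappa,\varrho)=(k,r)/N$ has drift
$$\big(1-\kappa+\xi,\ \ c(T+s)(\kappa-\varrho)\big),\qquad0\le\xi\le\delta.$$
Its martingale part has variance $O(1/N)$ on $[0,s_1]$. By the inequalities of Doob and Gronwall, with probability $1-o(1)$ it stays within $C\delta$ of $(a_s,\rho_s^T)$ for $s\le s_1$. Here $C$ depends only on the schedules, and
$$\rho_s^t=\int_0^se^{-v}\Big(1-\exp\Big(-\int_{t+v}^{t+s}c\Big)\Big)dv.$$
Note that $\rho^0_s=\rho_s$. Strict monotonicity of $c$ gives $\rho_s^t\ne\rho_s$ for $0<s\le s_1$ and $t\in[T_0,u_*/2]$. Below, $t$ ranges over this interval.

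Suppose no label has appeared and $r\le N/2$. The next unmasking reveals a label with probability equal to an average of the numbers $D/(L_j-r)$. This lies in $[D/(2N),2D/N]$.

Put $b=\frac12\min_t\rho^t_{s_1}$, and fix $D$ with $e^{-Db/2}<\epsilon$. Then fix $s_0\in(0,s_1)$ with $\max_t\rho^t_{s_0}\le\epsilon/(4D)$. The probability of a label among the first $\epsilon N/(2D)$ unmaskings is at most $\epsilon$. For large $N$, so is the probability of no label among the first $bN$.

Thus, for small $\delta$, the first label appears between times $T+s_0$ and $T+s_1$ with probability at least $1-3\epsilon-o(1)$. With the same bound on the probability, $(\kappa,\varrho)$ just before that moment lies in the closed $C\delta$-neighborhood $\mathcal K_\delta$ of
$$\mathcal K=\{(a_s,\rho_s^t):s_0\le s\le s_1,\ T_0\le t\le u_*/2\}.$$

The compact set $\mathcal K$ misses the arc $\{(a_u,\rho_u):u\le2s_1\}$. Fix $\delta$ so small that, in addition, $\mathcal K_\delta\subset\{0<\varrho<\kappa<a_{2s_1}\}$ and
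$$\mathcal K_\delta\cap\{\ell\,(a_u,\rho_u):1\le\ell\le1+\delta,\ u\le2s_1\}=\emptyset.\tag{3}$$

### D.4 The network chooses an extreme label

Suppose the first label is revealed from a state with counts $(k,r)$. By (2), it equals $j$ with probability proportional to
$$Q_j=\frac{\binom{L_j-r-1}{D-1}}{\binom{L_j}D}\int_0^\infty c(u)\,\frac{L_j!}{(L_j-k)!\,(k-r)!\,r!}\,e^{-u(L_j-k)}\mu_u^{k-r}\rho_u^r\,du.$$
Write $\mathrm{kl}$ for binary relative entropy, and set
$$\Phi(\ell,u)=\ell\,\mathrm{kl}(\kappa/\ell\,\|\,a_u)+\kappa\,\mathrm{kl}(\varrho/\kappa\,\|\,\sigma_u),\qquad H(\ell)=\min_{u>0}\Phi(\ell,u).$$

Uniformly over $(\kappa,\varrho)\in\mathcal K_\delta$ and $\ell\in[1,1+\delta]$, the function $\Phi$ tends to infinity as $u\to0$ and grows at least linearly as $u\to\infty$. So $H$ is continuous in $(\ell,\kappa,\varrho)$. The prefactor of $Q_j$ is $\Theta(1/N)$. Stirling's formula and Laplace's principle now give, uniformly on $\mathcal K_\delta$,
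$$N^{-1}\ln Q_j=-H(\ell_j)+o(1).$$

We claim that $H$ has no local minimum in $(1,1+\delta)$. Suppose $\ell$ were one, with minimizing time $u$. Then both partial derivatives of $\Phi$ vanish at $(\ell,u)$.

Since $\partial_\ell\Phi=u+\ln(1-\kappa/\ell)$, we get $a_u=\kappa/\ell$. In particular $u<2s_1$, so $\sigma'_u>0$. The first term of $\Phi$ is then stationary in $u$, and $\partial_u\Phi=0$ forces $\sigma_u=\varrho/\kappa$. Hence $(\kappa,\varrho)=\ell(a_u,\rho_u)$, contradicting (3).

It follows that $H(\ell_j)>\min\{H(\ell_1),H(\ell_J)\}$ for $1<j<J$. By compactness, the gap is uniform on $\mathcal K_\delta$. The revealed label is therefore $1$ or $J$ with probability $1-o(1)$.

For large $N$, the output contains one of these two letters with probability at least $1-4\epsilon$. Under $p$, this event has probability at most $2/J\le\epsilon$. ∎

## E Details for Section 5

### E.1 Proof preliminaries

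A joint law $P$ on a finite subset of $\mathbb Z^2$ is *totally positive of order two* (TP2) if
$$P(k,\ell')P(k',\ell)\le P(k,\ell)P(k',\ell')\qquad\text{for }k\le k',\ \ell\le\ell'.$$
The next lemma says that the height of a TP2 posterior controls its width.

**Lemma E.1 (A single scale).** *Let $(X,L)$ have a TP2 law, and let $\pi$ be the law of $L$. Define*
$$z(k)=\mathbb P(X\le k),\qquad v(\ell)=\mathbb P(L\le\ell),\qquad\frac1{w(k)}=\max_{\ell:\,\pi(\ell)>0}\frac{\mathbb P(L=\ell\mid X=k)}{\pi(\ell)}.$$
*Then $\mathbb P(X=k)\le w(k)$, and for every $\lambda>0$,*
$$\mathbb P\big(|z(X)-v(L)|>\lambda\,w(X)\big)\le2/\lambda.$$

*Proof.* Write $q(k)=\mathbb P(X=k)$ and $d(k,\ell)=P(k,\ell)/(q(k)\pi(\ell))$. The first claim follows from $P(k,\ell)\le\pi(\ell)$. Next,
$$z(k)-v(\ell)=\mathbb P(X\le k,L>\ell)-\mathbb P(X>k,L\le\ell).$$
For $(k',\ell')$ in either of these two regions, $d(k,\ell)d(k',\ell')\le d(k,\ell')d(k',\ell)$. Multiply by $q(k')\pi(\ell')$ and sum over the region. The right side sums to at most $1$, so
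$$d(k,\ell)\,|z(k)-v(\ell)|\le1.$$

Let $A^+=\mathbb P(X\ge k\mid L=\ell)$ and $A^-=\mathbb P(X\le k\mid L=\ell)$. For $\ell'\ge\ell$, sum the TP2 inequality for $d$ against $q(k')$ over $k'\ge k$. This gives $d(k,\ell')A^+\le d(k,\ell)$. Symmetrically, $d(k,\ell')A^-\le d(k,\ell)$ for $\ell'\le\ell$. Hence $d(k,\ell)\ge\min(A^+,A^-)/w(k)$, and
$$|z(k)-v(\ell)|\le w(k)/\min(A^+,A^-).$$
Evaluated at $(X,L)$, each of $A^\pm$ is at most $x$ with probability at most $x$. ∎

### E.2 Proof of Theorem 4

Let $\epsilon=1/20$, and assume $n\ge4$. We may set $g=0$ on strings of length $n+1$, because this changes the probability of no $y_\ell$.

**The lazy run.** Consider the sampler that unmasks nothing before the end. Its number of masks is a birth chain on $\{0,\dots,n+1\}$. Let $X_i$ be this number at time $u_i$, and let $L=X_K$.

The law $\pi$ of $L$ is within $\epsilon$ of uniform on $\{1,\dots,n\}$. The set $\{\ell:\pi(\ell)>2/n\}$ has uniform mass at most half its $\pi$-mass, so
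$$\mathbb P(\pi(L)>2/n)\le2\epsilon.\tag{4}$$

Each pair $(X_i,L)$ is TP2, by the argument of Karlin and McGregor (1959). Two independent birth chains that end in the opposite order from their starting points must meet. Exchanging their paths after the first meeting proves the inequality.

Apply Lemma E.1 to $(X_i,L)$ to get functions $z_i,w_i,v$. Write $Z_i=z_i(X_i)$, $W_i=w_i(X_i)$ and $V=v(L)$. Then $W_0=1$ and $W_K=\pi(L)$.

**A random scale.** Let $J=\lfloor\log_2n\rfloor-1$. Independently of the run, choose $s$ uniformly from $\{2^{-1},\dots,2^{-J}\}$, so that $s\ge2/n$. Partition $\mathbb R$ into *cells* of length $s$, with a uniformly random shift.

Let $I$ be the first $i$ with $W_i\le s$. Then $I\ge1$, and $I$ exists whenever $\pi(L)\le2/n$.

The cell of a letter or length $\ell$ is the cell containing $v(\ell)$. If $\mathbb P(X_i=k)>0$, the cell of the state $k$ in phase $i$ is the cell containing $z_i(k)$. Call such a state *sharp in phase $i$* if $k\ge1$ and, in that phase, unmasking the first position of $\mathbf m^k$ gives a letter in the state's cell with probability at least $1/2$.

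**Three unlikely events.**

*(a) For some $i\ge1$, $W_i\le s$ and $Z_i,V$ lie in different cells.* Let $\Lambda_i=|Z_i-V|/W_i$. Given the run, the probability for a fixed $i$ is at most
$$\frac1J\sum_{m\ge0}\min(1,2^{-m}\Lambda_i)\le\frac{(2+\sqrt2)\sqrt{\Lambda_i}}J.$$
Lemma E.1 gives $\mathbb E\sqrt{\Lambda_i}\le2\sqrt2$. So (a) has probability at most $10K/J$.

*(b) $I$ exists and $X_I=0$.* If $w_i(0)\le s$, then $\mathbb P(X_i=0)\le s$. The events $\{X_i=0\}$ decrease with $i$. So (b) has probability at most $\mathbb Es\le1/J$.

*(c) $\pi(L)\le2/n$ and, for some $i$, $W_{i-1}>s$ and $V$ lies in one of the $32$ leftmost cells of states $k\ge X_{i-1}$ that are sharp in phase $i$.* The partition and $X_{i-1}$ determine these cells. The lengths $\ell$ in one cell with $\pi(\ell)\le s$ have total $\pi$-mass at most $2s$. Indeed, the intervals $(v(\ell)-\pi(\ell),v(\ell)]$ are disjoint and lie in an interval of length $2s$.

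By the definition of $w_{i-1}$, the conditional probability for a fixed $i$ is therefore at most $64s/W_{i-1}$. Its sum over dyadic $s<W_{i-1}$ is at most $128$. So (c) has probability at most $128K/J$.

**Tests.** Mark each cell independently with probability $q$, and let the sampler depend on the partition and the marks. Each sampler below follows the lazy run and unmasks at most once before the end. Its *decision* is the letter revealed if it does so, and $L$ otherwise.

If the output is some $y_\ell$, then $\ell$ is the decision. So a marked decision implies that the output is either a marked $y_\ell$ or outside the support. Applying the any-order property and averaging over the marks gives
$$\mathbb P(\text{the decision lies in a marked cell})\le q+\epsilon.\tag{5}$$

We let the samplers observe every state visited in a phase, and act at the end of a phase before the network changes. A run has finitely many jumps, and almost surely none occurs at a phase boundary. Fine finite grids therefore reproduce this behavior with probability tending to one, and (5) passes to the limit.

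**First test: $X_I$ is usually sharp.** Take $q=1/2$. Let $O$ be the event that $I$ exists and $X_I\ge1$. On $O$, unmask the first position at the end of phase $I$ if the cell of $Z_I$ is unmarked.

Let $\ell^*$ be the letter this unmasking would reveal, and write $\approx$ for lying in the same cell. Condition on the partition, the lazy run and $\ell^*$. Outside $O$, the decision is marked with probability $1/2$. On $O$, it is marked with probability
$$\tfrac12-\tfrac14\mathbf 1\{V\not\approx Z_I\}+\tfrac14\mathbf 1\{v(\ell^*)\not\approx Z_I\}.$$
By (5) and (a), $\mathbb P(O,\ v(\ell^*)\not\approx Z_I)\le4\epsilon+10K/J$. A state that is not sharp gives $v(\ell^*)\not\approx Z_I$ with probability above $1/2$. Hence
$$\mathbb P(O,\ X_I\text{ is not sharp in phase }I)\le8\epsilon+20K/J.\tag{6}$$

**Second test: many sharp states allow a large bias.** With probability at least $1-10\epsilon-159K/J$, none of the events in (4), (a), (b), (c) and (6) occurs. Then $X_I$ is sharp, and its cell contains $V$. That cell is not among the $32$ leftmost cells of sharp states $k\ge X_{I-1}$.

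The function $z_I$ is nondecreasing, and during phase $I$ the run visits every state from $X_{I-1}$ to $X_I$. It therefore visits sharp states in at least $32$ different cells.

Take $q=1/8$. Unmask the first position the first time the state is sharp in the current phase and has a marked cell. The revealed letter is then marked with probability at least $1/2$. Since $\frac12(1-(7/8)^{32})>0.49$, inequality (5) gives
$$0.49\,\big(1-10\epsilon-159K/J\big)\le\tfrac18+\epsilon.$$
At $\epsilon=1/20$ this implies $K\ge J/1200\ge(\log_2n-2)/1200$. ∎

### E.3 Proof of Theorem 5

**A reference process.** Draw $y\sim p$ and a uniformly random order in which to insert its positions. Put $L=|y|$ and $L_d=2^d\lfloor L/2^d\rfloor$. Run rounds $d=D-1,\dots,0$, each of duration $\tau=\ln(4D/\epsilon)$.

Round $d$ starts with $L_{d+1}$ positions present. Let $b$ be bit $d$ of $L$.

- If $b=0$, nothing is inserted.
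- If $b=1$, one mask is inserted at rate $1$, and then $2^d-1$ more are inserted successively at rate $\Lambda$.

The process is *killed* if its length at the end of the round is not $L_d$. For large $\Lambda$, the total probability of killing is at most $2De^{-\tau}=\epsilon/2$. After the last round there are no insertions.

Fix an adaptive sampler and let it act on this process, with each unmasking revealing the true letter. If the process survives, its output is $y$. Let $P$ be the law of the observed history, which records times, gaps, unmaskings and killing.

**The posterior.** Consider a surviving history with current string $x$ of length $k$, at elapsed time $s$ in round $d$. Call the state *waiting* if $2^{d+1}$ divides $k$. This happens exactly when the round has had no insertion.

The posterior of $y$ and the set $S$ of present positions is proportional to
$$p(y)\,\mathbf 1\{x\subseteq y|_S\}\,\frac{(L-k)!}{L!}\times\begin{cases}\mathbf 1\{L_{d+1}=k\}\,e^{-sb}&\text{if waiting},\\ \mathbf 1\{L_d=2^d\lceil k/2^d\rceil\}&\text{otherwise}.\end{cases}\tag{7}$$
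To see this, note that $S$ and the observed gaps determine the first $k$ entries of the random order. The observed insertions and survival determine the indicated leading bits of $L$. Given those bits, the likelihood of the insertion times depends on $L$ only through $e^{-sb}$ in the waiting case. The sampler's choices contribute a factor independent of $(y,S)$.

After the last round, the posterior is $p$ conditioned on $|y|=k$ and $x\subseteq y$.

Under $P$, a revealed letter follows the corresponding posterior marginal. The insertion intensity in gap $i$ is the posterior mean of $\lambda\Delta_i/(L-k)$. Here $\lambda\in\{0,1,\Lambda\}$ is the current rate of the reference process, and the expression is zero when $\lambda=0$.

**The model.** Define $f$ and $g$ by these formulas, with $s$ rounded down to a multiple of $\eta=\epsilon/(4\sqrt D)$. Where the posterior is undefined, set $g=0$ and choose $f$ arbitrarily. This model does not depend on the sampler, and it has $D\lceil\tau/\eta\rceil+1$ phases, as claimed.

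Let $Q$ be the law of the history when the sampler uses this model and is also killed, with the same conditional probabilities given the history as under $P$. We bound $\mathrm{KL}(P\|Q)$ by the chain rule for jump processes. Only waiting states contribute.

In a waiting state, let $\pi$ and $\hat\pi$ be the posterior probabilities of $b=1$ before and after rounding. The posteriors conditional on $b$ agree. If $\pi\in\{0,1\}$ there is no error. Otherwise
$$\xi_1=\hat\pi/\pi,\qquad\xi_0=(1-\hat\pi)/(1-\pi)$$
both lie in $[e^{-\eta},e^\eta]$.

*Insertions.* Rounding multiplies every intensity by $\xi_1$. The cost per expected insertion is $\xi_1-1-\ln\xi_1\le\eta^2$. A round has at most one insertion from a waiting state, so insertions cost at most $\eta^2$ per round.

*Unmaskings.* Let $\pi'$ be the posterior probability of $b=1$ after the letter is revealed. The ratio of that letter's probabilities under $Q$ and $P$ is
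$$\psi=\pi'\xi_1+(1-\pi')\xi_0=1+(\pi'-\pi)(\xi_1-\xi_0).$$
We have $\mathbb E\psi=1$, $\psi\ge1/e$ and $|\xi_1-\xi_0|\le2.4\eta$. The cost is therefore
$$\mathbb E[\psi-1-\ln\psi]\le\mathbb E[(\psi-1)^2/\psi]\le16\eta^2\,\mathbb E(\pi'-\pi)^2.$$
Under $P$, the posterior probability of $b=1$ is a martingale. The expected sum of its squared increments is at most $\operatorname{Var}(b)\le1/4$. So all unmaskings in a round together cost at most $4\eta^2$, however many there are.

Thus $\mathrm{KL}(P\|Q)\le5D\eta^2$, and Pinsker's inequality gives $\mathrm{TV}(P,Q)\le\epsilon/2$. Removing the killing can only increase the probability of an output. So for every set $E$ of strings,
$$\mathbb P_{\rm model}(\text{output}\in E)\ \ge\ Q(\text{survival},\ \text{output}\in E)\ \ge\ P(\text{survival},\ y\in E)-\epsilon/2\ \ge\ p(E)-\epsilon.$$
The sampler was arbitrary, so the model is $\epsilon$-any-order for $p$. ∎
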